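# Optimal Rates for Unregularized Online Pairwise Learning with General Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unregularized online algorithm that pairs each new example with all earlier ones. Its gradients are biased, since the same data are reused at every step. Firstly, we prove that with cosine step sizes its last iterate attains the minimax rate $O(T^{-1/2})$ for every convex Lipschitz pairwise loss on a Hilbert space. The bound has no logarithmic factor and needs no assumption on smoothness, dimension or capacity. The rate also holds for all $\alpha$-activating losses of Ying and Zhou. Secondly, we determine the worst-case error of every regular step-size schedule up to a factor $\log^3T$. The way the steps vanish at the end changes the exponent of convergence: a decay like $(1-t/T)^\omega$ gives the exponent $\min\{(2+\omega)/6,1/2\}$, and no schedule chosen without knowing $T$ improves on $T^{-1/3}$. The main tools are an energy inequality for proximal sequences and a restarting argument on dyadic time scales.

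**Keywords:** Learning theory, Online learning, Pairwise learning, Last iterate, Step sizes

## 1 Introduction

Let $\rho$ be a probability measure on a sample space $\mathcal Z$, and let $\mathcal H$ be a separable Hilbert space. In ranking, metric learning and AUC maximization, a hypothesis $w\in\mathcal H$ is assessed on pairs of examples. Its true error is
$$\mathcal E(w)=\iint\ell(w;z,z')\,d\rho(z)\,d\rho(z'),$$
and we write $\mathcal E^*=\inf_{\mathcal H}\mathcal E$. We work with the following losses.

**Definition 1.** A measurable function $\ell:\mathcal H\times\mathcal Z^2\to[0,\infty)$ is a *$(B,M)$-loss* if it is continuous and convex in $w$, $\ell(0;\cdot,\cdot)$ is bounded, and every subgradient at $w$ has norm at most $L(w):=B+M\|w\|$.

The case $M=0$ is that of Lipschitz losses. Ying and Zhou [18] consider the *margin losses*
$$\ell(w;z,z')=\phi\big((y-y')w(x,x')\big),\qquad z=(x,y),\quad y=\pm1,\tag{1.1}$$
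on a reproducing kernel Hilbert space (RKHS) with a bounded pairwise kernel. Their function $\phi\ge0$ is *$\alpha$-activating*: it is convex, $\phi'(0)<0$, and $\phi'$ is Hölder continuous of order $\alpha\in(0,1]$. Since $\phi'$ then grows at most linearly, these losses satisfy Definition 1.

Fix a measurable choice $\ell'$ of subgradients. Up to a shift of indices, the following is Algorithm 2 of [18].

**Algorithm 1.** *Given independent examples $z_0,\dots,z_T$ drawn from $\rho$ and step sizes $\gamma_t>0$, set $w_0=0$ and*
$$w_t=w_{t-1}-\frac{\gamma_t}{t}\sum_{j=0}^{t-1}\ell'(w_{t-1};z_t,z_j),\qquad1\le t\le T.$$

For margin losses with $\alpha=1$, the last-iterate rates in [18] approach $T^{-1/6}$, or $T^{-1/5}$ if $\phi'$ is bounded. That paper asks for better rates, for results without a minimizer, and for a treatment of the hinge loss. Lin, Lei, Zhang and Zhou [11] later obtained $O(T^{-1/3}\log T)$ for Lipschitz losses in an RKHS, and Chen and Lei [6] came arbitrarily close to $T^{-1/2}$ for the least-square loss. The bounds for averaged iterates in [8, 16] depend on Rademacher complexities or covering numbers. Yang et al. [17] reach $O(T^{-1/2})$ with a different algorithm, which uses only one pair per step.

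For general convex losses, it is not clear that Algorithm 1 should perform well. Dimension-free uniform convergence fails [14], and reusing data can cause overfitting. In particular, $T$ steps of full-batch gradient descent with any constant step size can leave an excess error of order $T^{-1/4}$ [2].

Our first aim is to show that Algorithm 1 is nevertheless minimax optimal when its steps vanish fast enough near the horizon. To our knowledge, this is the first optimal rate for the algorithm without a capacity assumption, and the last-iterate bound is new even for (1.1).

Our second aim is to describe how the error depends on the schedule. For unbiased stochastic gradient descent, knowing the horizon improves the last iterate only by logarithmic factors [7, 9, 15]. For Algorithm 1 the improvement is a power of $T$.

## 2 Main Results

Throughout, $T\ge8$. The letters $c,C$ denote positive constants that may change from line to line. We write
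$$\Gamma=\sum_{t=1}^T\gamma_t,\qquad\mathcal D(\Gamma)=\min_{u\in\mathcal H}\Big\{\mathcal E(u)-\mathcal E^*+\frac{\|u\|^2}{2\Gamma}\Big\}.$$
Always $\mathcal D(\Gamma)\to0$ as $\Gamma\to\infty$. If $\mathcal E$ has a minimizer $w^*$, then $\mathcal D(\Gamma)\le\|w^*\|^2/(2\Gamma)$.

**Theorem 1.** *Run Algorithm 1 with the cosine schedule $\gamma_t=\gamma\cos^2\big(\frac{\pi t}{2T+2}\big)$.*

*(a) There is an absolute constant $C$ such that, for every $(B,0)$-loss and every $\gamma>0$,*
$$\mathbb E[\mathcal E(w_T)]-\mathcal E^*\le C\big(\mathcal D(\gamma T/2)+\gamma B^2\big).$$
*In particular, if $\|w^*\|\le R$ and $\gamma=R/(B\sqrt T)$, the excess error is at most $CBR/\sqrt T$.*

*(b) For every $(B,M)$-loss with a minimizer $w^*$, the choice $\gamma=\gamma_0/\sqrt T$ gives*
$$\mathbb E[\mathcal E(w_T)]-\mathcal E^*\le CT^{-1/2},$$
*where $C$ depends only on $B$, $M$, $\gamma_0$ and $\|w^*\|$.*

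No learning method improves on the order $BR/\sqrt T$ in the worst case, even for losses depending on one example [13]. Part (a) with $\gamma=T^{-1/2}$ also gives consistency when no minimizer exists.

**Example 1.** Let $\ell$ be given by (1.1), where $\phi$ is the hinge loss or any $\alpha$-activating loss. This includes the logistic, least-square and $q$-norm losses with $1\le q\le2$. If a minimizer exists, the last iterate in Theorem 1(b) has excess error $O(T^{-1/2})$.

**Example 2.** Let $\ell(w;z,z')=\max_{i\le n}\big(1-\langle w,\Phi_i(z,z')\rangle\big)_+$ with $\|\Phi_i\|\le B$, as in ranking with structured outputs. The bound in Theorem 1(a) does not depend on $n$.

We next consider other schedules. Let $\mathcal R_T$ be the supremum of $\mathbb E[\mathcal E(w_T)]-\mathcal E^*$ over all spaces, distributions and $(1,0)$-losses for which $\mathcal E$ has a minimizer of norm at most one. Define $\overline{\mathcal R}_T$ in the same way for the average $\frac1T\sum_{t=1}^Tw_t$.

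Let $\eta_k=\gamma_{T+1-k}$ be the $k$-th step size from the end. We call a schedule *$\nu$-regular* if it is nonincreasing and $\eta_j\le\nu\eta_k$ whenever $j\le2k$. Let $\bar k$ be the largest power of two not exceeding $T/4$, and put
$$\mathbb D=\{2,4,\dots,\bar k\},\qquad a_k=\eta_k\min\Big\{\sqrt k,\frac Tk\Big\},\qquad\mathcal A=\Big(\sum_{k\in\mathbb D}a_k^{1/3}\Big)^3.$$

**Theorem 2.** *For every $\nu$-regular schedule,*
$$c_\nu\Big(\min\{1,\Gamma^{-1}\}+\max_{k\in\mathbb D}a_k\Big)\le\mathcal R_T\le C_\nu\Big(\min\{1,\Gamma^{-1}\}+\mathcal A\Big).$$

The two sides differ by a factor $O(\log^3T)$ at most. They have the same order when the numbers $a_k$, $k\in\mathbb D$, decay geometrically away from their maximum.

**Example 3.** Let $\gamma_t=\gamma\big((T+1-t)/T\big)^\omega$. This schedule is $2^\omega$-regular, and $\Gamma\asymp\gamma T$. If $0\le\omega<1$, the numbers $a_k$ peak at $k\asymp T^{2/3}$ with value of order $\gamma T^{(1-\omega)/3}$. If $\omega>1$, they peak at $\bar k$ with value of order $\gamma$. The decay is geometric in both cases, so
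$$\inf_{\gamma>0}\mathcal R_T\asymp\begin{cases}T^{-(2+\omega)/6},&0\le\omega<1,\\ T^{-1/2},&\omega>1.\end{cases}$$
Linear decay is the critical case. Its rate lies between $T^{-1/2}$ and $T^{-1/2}\log^{3/2}T$.

The optimal schedules above depend on $T$. The next theorem shows that they must.

**Theorem 3.** *(a) There is an absolute constant $c>0$ such that every infinite sequence of positive step sizes satisfies*
$$\limsup_{T\to\infty}T^{1/3}\mathcal R_T\ge c.$$

*(b) If $\gamma_t=\gamma t^{-\theta}$ with fixed $\gamma>0$ and $0<\theta<1$, then*
$$\mathcal R_T\asymp T^{-\min\{\theta-1/3,\;1-\theta\}}.$$

*(c) If $\gamma_t=\gamma t^{-\theta}$ with $0\le\theta<1$, then $\overline{\mathcal R}_T\ge c_\theta T^{-3/8}$ for all large $T$, even when $\gamma$ depends on $T$.*

Thus $\theta=2/3$ is optimal among schedules that do not use the horizon, while the customary choice $\theta=1/2$ gives exactly $T^{-1/6}$. By part (c), uniform averaging does not restore the minimax rate for these schedules.

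For Lipschitz margin losses this obstruction disappears, up to logarithms.

**Theorem 4.** *Let $\ell$ be given by (1.1) with $\phi\ge0$ convex and Lipschitz, and suppose that a minimizer exists. If $\gamma_t=\gamma t^{-1/2}$, then*
$$\mathbb E[\mathcal E(w_T)]-\mathcal E^*=O\big(T^{-1/2}\log^{5/2}T\big).$$

## 3 Proofs of Main Results

We begin with a deterministic statement. In its application, $A$ is the total loss on past examples, and $nF$ stands for the expected loss on $n$ future ones. The energy below is analogous to that of inertial systems with Hessian damping [1]. Part (b) is modelled on Brézis' regularization estimate for gradient flows [5].

Let $A$ and $F\ge0$ be continuous convex functions on $\mathcal H$, and let $b_1\ge b_2\ge\dots>0$. Starting from $x_0$, define
$$x_n=\arg\min_x\Big\{A(x)+nF(x)+\frac{\|x-x_{n-1}\|^2}{2b_n}\Big\}.\tag{3.1}$$
Then $x_n=x_{n-1}-b_np_n$ with $p_n\in\partial(A+nF)(x_n)$. The *energy* of the sequence is
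$$V_n=F(x_n)+\frac{b_n}2\|p_n\|^2.$$

**Proposition 1.** *(a) The energy is nonincreasing, and $V_1\le F(x_0)+\frac{b_1}2\|p_0\|^2$ for every $p_0\in\partial A(x_0)$.*

*(b) Let $k\ge2$ and $b_k\ge b_1/(2\nu)$. For $u\in\mathcal H$ and $q_0\in\partial A(u)$, put*
$$\Lambda=F(u)+\frac{b_1}2\|q_0\|^2,\qquad\Delta=\frac{\|x_0-u\|^2}{b_1k^2}.$$
*Then, for every $\varepsilon\in(0,1/2]$,*
$$V_k\le\Big(1+C_\nu\varepsilon+\frac{C_\nu}k\Big)\Lambda+\frac{C_\nu\Delta}{\varepsilon^2}.$$

*Proof.* Write $\Psi_n=A+nF$. Adding the subgradient inequalities for $\Psi_n$ at $x_n$ and for $\Psi_{n-1}$ at $x_{n-1}$ gives
$$F(x_n)-F(x_{n-1})\le\langle p_n-p_{n-1},x_n-x_{n-1}\rangle\le\frac{b_n}2\big(\|p_{n-1}\|^2-\|p_n\|^2\big).$$
Since the $b_n$ are nonincreasing, this proves (a).

For (b), put $\delta=\varepsilon^2$, $\widetilde F=(1-\delta)F$ and $\widetilde\Psi_n=A+n\widetilde F$. Let $y_n=y_{n-1}-b_nq_n$ be the sequence (3.1) for $\widetilde F$, started at $y_0=u$. With $b_0=b_1$, part (a) gives
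$$\widetilde F(y_n)+\frac{b_n}2\|q_n\|^2\le\Lambda,\qquad n\ge0.\tag{3.2}$$
In particular $F(y_n)\le2\Lambda$. All sums below run over $1\le n\le k$.

*Step 1: the values of $F$.* Define
$$e_n=x_n-y_n,\qquad D_n=\Psi_n(x_n)-\widetilde\Psi_n(y_n),\qquad H_n=D_n-\langle q_n,e_n\rangle.$$
Convexity of $\widetilde\Psi_n$ gives $H_n\ge\delta nF(x_n)\ge0$. Convexity of $\Psi_n$ gives $\langle p_n-q_n,e_n\rangle\ge H_n-\delta nF(y_n)$. Since $e_{n-1}=e_n+b_n(p_n-q_n)$, it follows that
$$\tfrac12\|e_n\|^2+b_nH_n\le\tfrac12\|e_{n-1}\|^2+\delta nb_nF(y_n).$$
Hence both $\max_{n\le k}\frac12\|e_n\|^2$ and $\sum b_nH_n$ are at most
$$Z:=\tfrac12\|e_0\|^2+\delta\sum nb_nF(y_n)\le b_1k^2\Big(\frac\Delta2+2\delta\Lambda\Big).\tag{3.3}$$
In particular $\delta\sum nb_nF(x_n)\le Z$. For $r_n=F(x_n)-\widetilde F(y_n)$, this yields
$$\sum nb_nr_n\le\frac{\|e_0\|^2}{2\delta}+\delta\sum nb_nF(y_n)\le b_1k^2\Big(\frac\Delta{2\delta}+2\delta\Lambda\Big).\tag{3.4}$$

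*Step 2: the energies.* By convexity and (3.2),
$$b_n\|p_n\|^2\le\Psi_{n-1}(x_{n-1})-\Psi_n(x_n)+F(x_{n-1}),$$
$$\widetilde\Psi_{n-1}(y_{n-1})-\widetilde\Psi_n(y_n)\le b_n\langle q_{n-1},q_n\rangle-\widetilde F(y_n)\le2\Lambda-\widetilde F(y_{n-1})-2\widetilde F(y_n).$$
Together with (a), these inequalities give, for $1\le n\le k$,
$$2V_k\le2V_n\le2\Lambda+D_{n-1}-D_n+r_{n-1}+2r_n.\tag{3.5}$$

*Step 3: summation.* We sum (3.5) with the weights $v_n=(n-1)b_n$, and set $v_{k+1}=0$. The differences $v_{n+1}-v_n$ are at most $b_n$ and have sum zero, so $\sum|v_{n+1}-v_n|\le2kb_1$. Also $\|q_n\|^2\le4\nu\Lambda/b_1$ by (3.2). Since $H_n\ge0$,
$$\sum v_n(D_{n-1}-D_n)=\sum(v_{n+1}-v_n)\big(H_n+\langle q_n,e_n\rangle\big)\le Z+C_\nu k\sqrt{b_1\Lambda Z}.$$
Next, $r_n+\Lambda\ge0$ and $\max\{v_n,v_{n+1}\}\le nb_n$. Therefore each of $\sum v_nr_n$ and $\sum v_nr_{n-1}$ is at most $\sum nb_nr_n+kb_1\Lambda$.

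Finally, $\sum v_n\ge b_1k^2/(8\nu)$. Using (3.3) and (3.4), we obtain
$$V_k-\Lambda\le C_\nu\Big(\frac\Delta\delta+\delta\Lambda+\sqrt{\Lambda\Delta+\delta\Lambda^2}+\frac\Lambda k\Big).$$
Part (b) follows from $\delta=\varepsilon^2$ and $\sqrt{\Lambda\Delta}\le\varepsilon\Lambda+\Delta/\varepsilon$. ∎

The coefficient of $\Lambda$ in (b) can be made close to one. This will allow us to apply the estimate on about $\log T$ successive scales.

### 3.1 Proofs of the Upper Bounds

We restart the sequence (3.1) from the iterate $w_{T-2k}$ for dyadic values of $k$. Later restarts end closer to $w_T$, and Proposition 1 passes the energy bound from each restart to the next.

Put
$$F=\mathcal E-\mathcal E^*,\qquad f(w;z')=\int\ell(w;z,z')\,d\rho(z),\qquad S_t=\sum_{j=0}^tf(\cdot;z_j),\qquad\beta_t=\frac{\gamma_t}t.$$
The subgradients of $f$ and $F$ at $w$ have norm at most $L(w)$. Let $\mathcal F_t=\sigma(z_0,\dots,z_t)$, with $\mathcal F_{-1}$ trivial and $S_{-1}=0$. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Algorithm 1 takes the form
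$$w_t=w_{t-1}-\beta_tg_t,\qquad\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial S_{t-1}(w_{t-1}),\qquad\|g_t\|\le tL(w_{t-1}).\tag{3.6}$$

The first lemma replaces expected losses by losses on fresh examples.

**Lemma 1.** *Let $\tau\ge-1$ and $n\ge1$. Let $x,p$ be bounded $\mathcal F_\tau$-measurable vectors with $p\in\partial(S_\tau+nF)(x)$. For each $m\in\{n-1,n\}$, there is an $\mathcal F_{\tau+m}$-measurable $q\in\partial S_{\tau+m}(x)$ with*
$$\|q-p\|_2^2\le n\|L(x)\|_2^2.$$
*For $m=n$, we also have $\|q\|_2^2\le\|p\|_2^2+n\|L(x)\|_2^2$.*

*Proof.* The functionals $X\mapsto\mathbb ES_\tau(X)$ and $X\mapsto\mathbb EF(X)$ are continuous and convex on $L^2(\mathcal F_\tau;\mathcal H)$. The sum rule gives $p=a+n\bar\xi$, where $a$ and $\bar\xi$ are subgradients of these two functionals at $x$.

Up to a constant, the second functional is the restriction of $Y\mapsto\mathbb E\int f(Y(z);z)\,d\rho(z)$ to those $Y$ that do not depend on $z$. By the Hahn–Banach theorem, $\bar\xi=\int\xi(z)\,d\rho(z)$ for a subgradient $\xi$ of this larger functional. Testing with perturbations supported on measurable sets shows that $a\in\partial S_\tau(x)$ and $\xi(z)\in\partial f(x;z)$ almost everywhere.

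Take $q=a+\sum_{j=\tau+1}^{\tau+m}\xi(z_j)$. Given $\mathcal F_\tau$, the summands are independent, with mean $\bar\xi$ and norm at most $L(x)$. Thus
$$\mathbb E\big[\|q-p\|^2\mid\mathcal F_\tau\big]\le mL(x)^2+(n-m)^2\|\bar\xi\|^2\le nL(x)^2.$$
If $m=n$, then $\mathbb E[q\mid\mathcal F_\tau]=p$, which gives the last claim. ∎

**Lemma 2.** *Fix $u\in\mathcal H$ and $\zeta\in\partial F(u)$, and put $\delta_t=\|w_t-u\|_2$. Then*
$$\delta_t^2\le\delta_{t-1}^2+2\gamma_t\Big(\|\zeta\|+\frac{L(u)}{\sqrt t}\Big)\delta_{t-1}+\gamma_t^2\|L(w_{t-1})\|_2^2.$$

*Proof.* Lemma 1, with $\tau=-1$ and $p=t\zeta$, gives $q\in\partial S_{t-1}(u)$ with $\|q\|_2\le t\|\zeta\|+\sqrt tL(u)$. By (3.6) and monotonicity of subgradients, $\mathbb E\langle g_t,w_{t-1}-u\rangle\ge-\|q\|_2\delta_{t-1}$. Now expand $\|w_t-u\|^2$. ∎

For the rest of this subsection, the step sizes are nonincreasing. For $T/2\le\tau<T$, let $x_n^\tau$, $0\le n\le T-\tau$, be the sequence (3.1) with
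$$A=S_\tau,\qquad b_n=\beta_{\tau+n},\qquad x_0=w_\tau.$$
This sequence is bounded and $\mathcal F_\tau$-measurable. Let $u_\Gamma$ attain the minimum defining $\mathcal D(\Gamma)$. Let $G$ be a number such that
$$L(u_\Gamma)\le G,\qquad\|L(w_t)\|_2\le G,\qquad\|L(x_n^\tau)\|_2\le G\quad\text{for all }t,\tau,n.\tag{3.7}$$
For Lipschitz losses we may take $G=B$.

The next lemma is a conditional version of the trajectory comparisons in [3, 4].

**Lemma 3.** *We have $\|w_{\tau+n}-x_n^\tau\|_2\le3G\gamma_{\tau+1}\sqrt n$.*

*Proof.* Put $t=\tau+n$, $e_n=w_t-x_n^\tau$ and $d_n=w_{t-1}-x_n^\tau$. Then $e_n=d_n-\beta_tg_t$ and $e_{n-1}=d_n-\beta_tp_n$, so
$$\|e_n\|^2-\|e_{n-1}\|^2\le-2\beta_t\langle g_t-p_n,d_n\rangle+\beta_t^2\|g_t\|^2.$$
Take $q\in\partial S_{t-1}(x_n^\tau)$ from Lemma 1 with $m=n-1$. Since $d_n$ is $\mathcal F_{t-1}$-measurable, monotonicity gives $\mathbb E\langle g_t-q,d_n\rangle\ge0$. Hence
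$$\|e_n\|_2^2\le\|e_{n-1}\|_2^2+2\beta_tG\sqrt n\,\|d_n\|_2+\gamma_t^2G^2.$$
Here $\|d_n\|_2\le\|e_n\|_2+\gamma_tG$ and $t\ge2n$. With $h=G\gamma_{\tau+1}$, we get
$$\|e_n\|_2^2\le\|e_{n-1}\|_2^2+hn^{-1/2}\|e_n\|_2+2h^2.$$
Since $e_0=0$, the number $e=\max_{j\le n}\|e_j\|_2$ satisfies $e^2\le2h\sqrt n\,e+2nh^2$. Thus $e\le3h\sqrt n$. ∎

**Proposition 2.** *Suppose that the step sizes are nonincreasing and that $\eta_{2k}\le\nu\eta_k$ for $k\le T/4$. Put $Q=\big(\sum_{t=1}^T\gamma_t/\sqrt t\big)^2$. Under (3.7),*
$$\mathbb EF(w_T)\le C_\nu\Big(\frac{\Gamma\mathcal D(\Gamma)+G^2Q}{T\eta_{\bar k}}+G^2\mathcal A\Big).$$

*Proof.* For $k\in\mathbb D$, let $\lambda_k$ be the expected energy of the sequence $x^{T-2k}$ after $k$ steps. For this sequence $b_1/b_k\le2\nu$ and $b_1\ge\eta_k/T$. Proposition 1(b) therefore applies to each realization.

*The first scale.* Let $\tau=T-2\bar k$, $u=u_\Gamma$ and $\zeta=-u/\Gamma\in\partial F(u)$. Lemma 1 gives $q_0\in\partial S_\tau(u)$ with
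$$\|q_0\|_2^2\le(\tau+1)^2\|\zeta\|^2+(\tau+1)G^2.$$
Since $(\tau+1)\gamma_{\tau+1}\le\Gamma$, the quantity $\Lambda$ of Proposition 1 satisfies $\mathbb E\Lambda\le\mathcal D(\Gamma)+G^2\eta_{2\bar k}$.

Monotonicity of the steps gives $\gamma_t\sqrt t\le\sqrt Q$, and hence $\sum\gamma_t^2\le Q$. Summing the inequality of Lemma 2 shows that $\delta=\max_{t\le T}\|w_t-u\|_2$ satisfies
$$\delta^2\le\|u\|^2+2\big(\|u\|+G\sqrt Q\big)\delta+G^2Q,\qquad\text{so}\qquad\delta\le3\big(\|u\|+G\sqrt Q\big).\tag{3.8}$$
Now $\|u\|^2\le2\Gamma\mathcal D(\Gamma)$, $\bar k>T/8$, $\Gamma\ge T\eta_{\bar k}/2$ and $\eta_{\bar k}\le\mathcal A$. Proposition 1(b) with $\varepsilon=1/2$ gives
$$\lambda_{\bar k}\le C_\nu\Big(\frac{\Gamma\mathcal D(\Gamma)+G^2Q}{T\eta_{\bar k}}+G^2\mathcal A\Big).\tag{3.9}$$

*From $2k$ to $k$.* Let $k\in\mathbb D$ with $k<\bar k$, and take $u=x_{2k}^{T-4k}$. Lemma 1 with $m=n=2k$ gives $q_0\in\partial S_{T-2k}(u)$ for which
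$$\mathbb E\Lambda\le\lambda_{2k}+k\beta_{T-2k+1}G^2\le\lambda_{2k}+G^2\eta_{2k}.$$
By Lemma 3, $\|w_{T-2k}-u\|_2^2\le18G^2k\eta_{4k}^2$, so $\mathbb E\Delta\le C_\nu G^2T\eta_k/k$. For any $\varepsilon_k\in(0,1/2]$, it follows that
$$\lambda_k\le\Big(1+C_\nu\varepsilon_k+\frac{C_\nu}k\Big)\lambda_{2k}+\frac{C_\nu G^2}{\varepsilon_k^2}\,\frac{T\eta_k}k.\tag{3.10}$$

Let $s$ be the smallest element of $\mathbb D$ with $s\ge T^{2/3}$, or $s=\bar k$ if there is none. Then $T\eta_k/k=a_k$ for $s\le k<\bar k$. Choose $\varepsilon_k=\frac12(a_k/\mathcal A)^{1/3}$, so that
$$\sum_{k\in\mathbb D}\Big(\varepsilon_k+\frac1k\Big)\le\frac32,\qquad\sum_{k\in\mathbb D}\frac{a_k}{\varepsilon_k^2}=4\mathcal A.$$
Iterating (3.10) gives $\lambda_s\le C_\nu(\lambda_{\bar k}+G^2\mathcal A)$.

*The last scale.* Let $x=x_{2s}^{T-2s}$. Proposition 1(a) gives $\mathbb EF(x)\le\lambda_s$. By convexity, $F(w_T)\le F(x)+L(w_T)\|w_T-x\|$. Lemma 3 then yields
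$$\mathbb EF(w_T)\le\lambda_s+3G^2\eta_{2s}\sqrt{2s}.$$
Since $s\le2T^{2/3}$, we have $\eta_s\sqrt s\le3a_s\le3\mathcal A$. Combining these bounds with (3.9) proves the proposition. ∎

For a $\nu$-regular schedule, $\gamma_1=\eta_T\le\nu^3\eta_{\bar k}$. Hence $\Gamma\le\nu^3T\eta_{\bar k}$ and $Q\le4\nu^6T\eta_{\bar k}^2$. Proposition 2 becomes
$$\mathbb EF(w_T)\le C_\nu\big(\mathcal D(\Gamma)+G^2\mathcal A\big).\tag{3.11}$$

**Proof of Theorem 1.** Here $\eta_k=\gamma\sin^2\big(\frac{\pi k}{2T+2}\big)$. The schedule is $4$-regular, $\Gamma=\gamma T/2$, and $a_k\le\pi^2\gamma k/(4T)$. Thus $\mathcal A\le C\gamma$, and (3.11) with $G=B$ proves (a).

For (b), it is enough to verify (3.7) with $G$ independent of $T$. Put $L_*=L(w^*)$. Lemma 2 with $u=w^*$ and $\zeta=0$, together with $L(w)\le L_*+M\|w-w^*\|$, gives
$$1+\delta_t^2\le(1+\delta_{t-1}^2)\Big(1+\frac{L_*\gamma_t}{\sqrt t}+(L_*^2+M^2)\gamma_t^2\Big).$$
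Since $\sum\gamma_t/\sqrt t\le2\gamma_0$ and $\sum\gamma_t^2\le\gamma_0^2$, the numbers $\delta_t$ are bounded independently of $T$.

Next, Lemma 1 gives $q\in\partial S_\tau(w^*)$ with $\|q\|_2\le\sqrt{\tau+1}\,L_*$. This vector also belongs to $\partial(S_\tau+nF)(w^*)$. By monotonicity,
$$\|x_n^\tau-w^*\|\le\|x_{n-1}^\tau-w^*\|+\beta_{\tau+n}\|q\|.$$
Consequently $\|x_n^\tau-w^*\|_2\le\delta_\tau+2\gamma_0L_*$. Finally, $\|u_\Gamma\|\le\|w^*\|$. This verifies (3.7). ∎

### 3.2 Proofs of the Lower Bounds

First consider $\ell(w)=\mu|w-1|$ on $\mathbb R$, with $\mu=\min\{1,1/(2\Gamma)\}$. All iterates stay in $[0,1/2]$. Therefore every schedule satisfies
$$\min\{\mathcal R_T,\overline{\mathcal R}_T\}\ge\tfrac14\min\{1,\Gamma^{-1}\}.\tag{3.12}$$

Our main construction uses three known devices: coordinates unseen by the sample [14], motion along a new coordinate at each step [2, 4], and storage of sample information in the iterate [2, 12]. In our setting, later examples do see the chosen coordinates. However, $s$ recent examples carry a weight of only about $s/T$, which limits how fast they correct the iterate.

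Fix positive step sizes and integers $J,s\ge1$ with $Js\le T/2$. Split $(T-Js,T]$ into consecutive windows $I_a=(\tau_a,\tau_a+s]$, $1\le a\le J$. Let
$$0<\mu\le J^{-1/2},\qquad r\ge2\mu\max_{t>T-Js}\gamma_t.\tag{3.13}$$
Let $\chi_r(x)$ equal $x^2/(2r)$ for $0\le x\le r$, and $x-r/2$ for $x>r$. Matrices carry the Frobenius norm.

**Lemma 4.** *For every sufficiently small $\varepsilon>0$, there are a distribution and a symmetric $(3,0)$-loss, on a Euclidean space with points $w=(m,W^1,\dots,W^J)$, with the following properties.*

*(i) The function $\mathcal E$ has a minimizer in the unit ball, $\mathcal E^*\le\varepsilon$, and $\mathcal E(w)\ge\mu\sum_a\chi_r(\|W^a\|/4)$.*

*(ii) The loss is differentiable at $w_0,\dots,w_{T-1}$, and all the matrices $W_t^a$ have nonnegative entries.*

*(iii) With probability at least $1/2$, there are matrices $U^a$ with nonnegative entries and $\|U^a\|^2=\sum_{t\in I_a}\gamma_t^2$ such that*
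$$\|W_t^a-U^a\|\le\frac{4\mu s}T\sum_{n=\tau_a+1}^t\gamma_n+\varepsilon\Gamma^2$$
*for all $a$ and all $t$ with $\tau_a+s\le t\le\min\{T,\tau_a+2s\}$.*

*Proof.* Let $N=2^{T+1}$, and let $\rho$ be uniform on $\{0,1\}^N$. Take $m=(m^0,\dots,m^N)\in\mathbb R^{N+1}$ and $W^a\in\mathbb R^{N\times I_a}$. Define
$$P(z,z')=\operatorname{diag}(z_iz_i'),\qquad\psi(z,z')=\frac{(2,\,z+z')}{8\sqrt{N+1}},$$
so that $\|\psi\|\le1/4$. The function
$$\ell_0(w;z,z')=\mu\sum_a\chi_r\big(\|P(z,z')W^a\|\big)+\varepsilon\chi_1\big(\|m-\psi(z,z')\|\big)$$
is convex, differentiable and $(1+\varepsilon)$-Lipschitz in $w$.

*The intended trajectory.* For each sample, set $w_0=0$ and
$$w_t=w_{t-1}-\gamma_t\Big(d_t+\varepsilon w_{t-1}+\frac1t\sum_{j<t}\nabla\ell_0(w_{t-1};z_t,z_j)\Big).\tag{3.14}$$
Here $d_t=0$ before the first window. For $t\in I_a$, let $d_t=-E_{i_a,t}$, where $E_{i,t}$ is a coordinate vector of the block $W^a$, and $i_a$ is the first index $i\ge1$ minimizing $m^i_{\tau_a}$.

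Assume $\varepsilon\gamma_t<1/2$ for all $t$. By induction, $\|m_t\|\le1/8$ and
$$m_t=(1-2\varepsilon\gamma_t)m_{t-1}+\frac{\varepsilon\gamma_t}t\sum_{j<t}\psi(z_t,z_j).$$
Thus $m_t^0$ is deterministic and strictly increasing. For $i,t\ge1$, the coordinate $m_t^i$ is nonnegative, and it vanishes exactly when $z_{0,i}=\dots=z_{t,i}=0$.

The matrix $W_t^a$ vanishes for $t\le\tau_a$. Afterwards only row $i_a$ is nonzero, and
$$W_t^a=\Big(1-\varepsilon\gamma_t-\frac{\mu\gamma_t\pi_{t,a}}{\max\{r,\|W_{t-1}^a\|\}}\Big)W_{t-1}^a+\gamma_t\mathbf 1_{\{t\in I_a\}}E_{i_a,t},\tag{3.15}$$
where $\pi_{t,a}=\frac1t\sum_{j<t}z_{t,i_a}z_{j,i_a}$. By (3.13), the factor in parentheses lies in $(0,1]$. Hence all entries are nonnegative, columns with index greater than $t$ vanish, and $\sum_a\|W_t^a\|\le\Gamma$.

*Realizing the trajectory.* The state $w_{t-1}$ determines $d_t$. Indeed, $m^0$ determines $t$. For $t\in I_a$, the index $i_a$ is read from $m$ if $W^a=0$, and from the nonzero row of $W^a$ otherwise. Write $d_t=d(w_{t-1})$.

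Let $\mathcal V$ be the finite set of all states $w_0,\dots,w_{T-1}$ reached on any sample. Define
$$h(w)=\max_{v\in\mathcal V}\Big\{\langle d(v),w\rangle+\varepsilon\langle v,w\rangle-\frac\varepsilon2\|v\|^2\Big\},\qquad\ell=\ell_0+h.$$
The expression in braces equals $\langle d(v),w\rangle+\frac\varepsilon2\|w\|^2-\frac\varepsilon2\|v-w\|^2$. For $v,w\in\mathcal V$, we have $\langle d(v),w\rangle\le0=\langle d(w),w\rangle$. So at $w\in\mathcal V$ the unique maximizer is $v=w$, and $\nabla h(w)=d(w)+\varepsilon w$.

Algorithm 1 for $\ell$ therefore follows (3.14), which proves (ii). Since $0\in\mathcal V$ and $d(0)=0$, we have $h\ge0=h(0)$. For small $\varepsilon$, $\ell$ is a symmetric $(3,0)$-loss.

*The true error.* Since $\mathbb EP=\frac14\mathrm{Id}$, Jensen's inequality gives
$$\mathcal E(w)\ge\mu\sum_a\chi_r(\|W^a\|/4)+\varepsilon\chi_1\big((\|m\|-1/4)_+\big),$$
while $\mathcal E(0)\le\varepsilon/32$. Thus a minimizer exists. It has $\|m\|\le1/2$, and its matrix part tends to zero with $\varepsilon$. This proves (i).

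*The correction by new examples.* With probability $1-(1-1/N)^N>1/2$, some coordinate vanishes in all of $z_0,\dots,z_T$. On this event $z_{j,i_a}=0$ for all $j\le\tau_a$ and all $a$. Hence
$$\pi_{t,a}\le\frac{t-\tau_a}t\le\frac{4s}T\qquad\text{for }\tau_a<t\le\tau_a+2s.$$
Summing the increments in (3.15) gives (iii), with $U^a=\sum_{t\in I_a}\gamma_tE_{i_a,t}$. ∎

A run on $\ell$ with steps $\gamma_t/3$ is a run on $\ell/3$ with steps $\gamma_t$. The Lipschitz constant $3$ therefore affects only the absolute constants in the next lemma.

**Lemma 5.** *(a) For every positive schedule and every $1\le k\le T/2$,*
$$\mathcal R_T\ge c\min\{1,Tk^{-3/2}\}\Big(\sum_{t>T-k}\gamma_t^2\Big)^{1/2}.$$

*(b) If $T$ exceeds an absolute constant and $\gamma_T\le\gamma_t\le2\gamma_T$ for $t>T/2$, then $\overline{\mathcal R}_T\ge c\gamma_TT^{1/4}$.*

*Proof.* (a) Put $\sigma^2=\sum_{t>T-k}\gamma_t^2$. Apply Lemma 4 with
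$$J=1,\qquad s=k,\qquad r=2\sigma,\qquad\mu=\min\{1,T/(16k^{3/2})\}.$$
By the Cauchy–Schwarz inequality, the bound in (iii) at $t=T$ is at most $\sigma/4+\varepsilon\Gamma^2$. For small $\varepsilon$, it follows that $\|W_T^1\|\ge\sigma/2$ with probability at least $1/2$. By (i), the expected excess error is at least
$$\tfrac12\mu\chi_{2\sigma}(\sigma/8)-\varepsilon=\mu\sigma/512-\varepsilon.$$
Let $\varepsilon\to0$.

(b) Take
$$s=\lfloor T^{3/4}/12\rfloor,\qquad J=\lfloor T/(2s)\rfloor,\qquad\mu=J^{-1/2},\qquad\sigma=\gamma_T\sqrt s,\qquad r=\sigma s/T.$$
Then $r/(\mu\gamma_T)\asymp T^{1/4}$, so (3.13) holds for large $T$. Since $J\ge T/(4s)$, the bound in (iii) is at most $32\sigma s^2T^{-3/2}+\varepsilon\Gamma^2$. This is at most $\sigma/2$ for small $\varepsilon$, whereas $\|U^a\|\ge\sigma$.

Work on the event in (iii), and let $a<J$. The inner product of $W_t^a$ with $U^a/\|U^a\|$ is always nonnegative, and it is at least $\sigma/2$ for at least $s$ values of $t$. Hence $\|\frac1T\sum_tW_t^a\|\ge r/2$. By (i), the expected excess error of the average is at least $\mu(J-1)r/256-\varepsilon$. The first term has order $\gamma_TT^{1/4}$. ∎

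**Proof of Theorem 2.** On the class defining $\mathcal R_T$, the choices $u=0$ and $u=w^*$ give $\mathcal D(\Gamma)\le\min\{1,\Gamma^{-1}\}$. The upper bound follows from (3.11).

For $k\in\mathbb D$, regularity gives $\sum_{t>T-k}\gamma_t^2\ge k\eta_k^2/(2\nu^2)$. Lemma 5(a) then yields $\mathcal R_T\ge c_\nu a_k$. Together with (3.12), this is the lower bound. ∎

**Proof of Theorem 3.** Lemma 5(a) with $k=\lfloor T^{2/3}\rfloor$ and the Cauchy–Schwarz inequality give
$$\sum_{T-\lfloor T^{2/3}\rfloor<t\le T}\gamma_t\le CT^{1/3}\mathcal R_T.\tag{3.16}$$

(a) Suppose that $T^{1/3}\mathcal R_T\le b$ for all large $T$, where $b>0$. Replacing $T$ by $T-\lfloor T^{2/3}\rfloor$ decreases $T^{1/3}$ by at least $1/6$. Repeated use of (3.16) therefore gives $\Gamma\le CbT^{1/3}+O(1)$. Inserting this in (3.12) and letting $T\to\infty$, we obtain $b\ge c/b$.

(b) The lower bound follows from (3.12) and (3.16). For the upper bound, apply Proposition 2 with $\nu=2$ and $G=1$. Here $\eta_k\asymp T^{-\theta}$ for $k\le T/2$, so $\mathcal A=O(T^{1/3-\theta})$. Moreover, $\Gamma\mathcal D(\Gamma)\le1/2$ and $Q=O(1+T^{1-2\theta}\log^2T)$. Hence $\mathcal R_T=O(T^{\theta-1}+T^{1/3-\theta})$.

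(c) We have $\Gamma\le T\gamma_T/(1-\theta)$. By (3.12) and Lemma 5(b),
$$\overline{\mathcal R}_T\ge c_\theta\Big(\min\Big\{1,\frac1{T\gamma_T}\Big\}+\gamma_TT^{1/4}\Big)\ge c_\theta T^{-3/8}.\qquad∎$$

### 3.3 Proof for Margin Losses

For these losses, the bias can be bounded directly by Rademacher averages.

**Proof of Theorem 4.** Constants may depend on $\phi$, the kernel, $\gamma$ and $w^*$. Write $\ell=\phi(\langle w,\Phi(z,z')\rangle)$ with $\Phi$ bounded, and put
$$\Xi_t(w)=\frac{S_{t-1}(w)-S_{t-1}(0)}t-\big(F(w)-F(0)\big).$$
We use the contraction principle [10, Theorem 4.12]. For independent random signs $\epsilon_j$, $1$-Lipschitz functions $\varphi_j$ vanishing at zero, and a bounded set of vectors $(s_j)$, it states that
$$\mathbb E\sup\Big|\sum_j\epsilon_j\varphi_j(s_j)\Big|^2\le4\,\mathbb E\sup\Big|\sum_j\epsilon_js_j\Big|^2.$$
Apply symmetrization and contraction with the first example $z$ fixed, and then integrate over $z$. This gives $\mathbb E\sup_{\|w\|\le r}\Xi_t(w)^2\le Cr^2/t$. Summing over dyadic radii, we get
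$$\mathbb E\sup_{\|w\|\le C\sqrt T}\frac{\Xi_t(w)^2}{(1+\|w\|)^2}\le\frac{C\log T}t.$$
For $j\le T$, we have $\|w_j\|\le C\sqrt T$ surely. Also $\|w_j\|_2\le C\log T$, by the argument for (3.8) with $u=w^*$ and $\zeta=0$. The Cauchy–Schwarz inequality gives $\mathbb E|\Xi_t(v)|\le C\gamma_t\log^{3/2}T$ for $v\in\{w^*,w_0,\dots,w_T\}$.

Run one additional step, and put $n=T+1$ and $\Theta=C\log^{3/2}T$. For $t\le n$ and $v\in\{w^*,w_0,\dots,w_{t-1}\}$, (3.6) yields
$$2\gamma_t\mathbb E[F(w_{t-1})-F(v)]\le\|w_{t-1}-v\|_2^2-\|w_t-v\|_2^2+\Theta/t.\tag{3.17}$$
We finish with the suffix-averaging argument of [15], as used in [11]. The numbers $y_t=\gamma_t\mathbb EF(w_{t-1})$ satisfy the identity
$$y_n=\frac1n\sum_{t=1}^ny_t+\sum_{k=1}^{n-1}\frac1{k(k+1)}\sum_{t=n-k}^n(y_t-y_{n-k}).$$
By (3.17) with $v=w^*$, the first term is $O(\Theta\log T/T)$. By (3.17) with $v=w_{n-k-1}$ and monotonicity of the steps, the inner sum is at most $\Theta\sum_{t=n-k}^n1/t$. The second term is therefore at most
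$$\Theta\Big(\frac1n+\sum_{t<n}\frac1{t(n-t)}\Big)=O(\Theta\log T/T).$$
Dividing by $\gamma_n$ proves the theorem. ∎

## 4 Conclusion

With cosine step sizes, the last iterate of the all-pairs online algorithm is minimax optimal for general convex Lipschitz losses, although it reuses every example at every step. The order $T^{-1/2}$ also holds for all $\alpha$-activating losses. In the general Lipschitz class, a power decay at the horizon must be at least linear to reach the optimal exponent, and the best rate without knowledge of the horizon is $T^{-1/3}$.

Several questions remain. Firstly, Theorem 2 leaves a logarithmic gap for exactly linear decay. Secondly, our lower bounds use nonsmooth losses that depend on $T$, in dimension exponential in $T$. We do not know the exact horizon-free rate for general losses with Hölder continuous gradients. Lastly, for losses on three or more examples, the expected future objective is no longer affine in the number of new examples. An analogue of Proposition 1 would be needed in that setting.
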